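# Fixed-Time Stability by Scaling: Sharp Settling Times and Local Exponential Stability

Claude

*Autonomous unpublished manuscript*

**Abstract.** A globally exponentially stable system with a globally Lipschitz vector field is known to become fixed-time stable when the field is scaled by powers of its norm, provided that a growth condition holds. We determine the worst-case settling time of this construction, without the growth condition and for every unimodal gain. Let $\kappa$ be the ratio of the Lipschitz constant to the decay rate. Our bound is linear in $\kappa$, has the exact leading constant, and is tight within an absolute factor for all $\kappa\ge8$, whereas the existing estimate can be exponential in $\kappa$. We then add one scalar state that records the distance traveled. This reduces the dependence on $\kappa$ to a fractional power of $\ln\kappa$. It also gives fixed-time stability of globally convergent systems that are only locally Lipschitz and locally exponentially stable, if the field stays away from zero far from the equilibria. No memoryless scaling has this property. Applications include primal-dual flows without strong convexity or full-row-rank constraints.

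## I. Introduction

When an optimization algorithm is written as a differential equation, its speed can be changed without changing its trajectories. Normalizing the gradient in this way leads to finite-time convergence [1], [2]. A second power of the norm leads to *fixed-time* convergence, where one bound on the settling time holds for all initial conditions [3]–[5]. Ozaslan and Jovanović [6] extended this mechanism to general systems

$$\dot x=F(x),\qquad F(0)=0. \tag{1}$$

They multiply $F(x)$ by $\varphi(\|F(x)\|)$, where

$$\varphi(w)=\eta_1w^{-\lambda_1}+\eta_2w^{\lambda_2},\qquad \eta_1,\eta_2,\lambda_2>0,\quad\lambda_1\in(0,1). \tag{2}$$

Their main result [6, Thm. 2] gives fixed-time stability if the origin is globally exponentially stable, $F$ is globally Lipschitz, and

$$\|F(x)\|\ge m\|x\|^\beta\quad\text{for all }x \tag{3}$$

with $m,\beta>0$. Their settling-time estimate contains the factor $m^{-\lambda_2}$.

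Later work retains global hypotheses. Garg [7, Thms. 4 and 5] treats asymptotically stable systems under conditions on the Jacobian that force $\|F\|$ to decay monotonically and exponentially. Arefizadeh, Garg, and Nedić [8] allow sets of equilibria for specific flows, under a global error bound or a form of quasi-strong monotonicity. Exact settling times and integral criteria are available for scalar comparison equations [9]–[11], but they do not give the worst case over exponentially stable systems, whose speed may oscillate. Moreover, primal-dual flows are often only semi-globally exponentially stable [12], [13]. We therefore ask:

- *How fast does a scaled system settle in the worst case, and must exponential stability be global?*

For gains that depend on $\|F\|$, Theorems 1 and 2 give matching upper and lower bounds and identify which unimodal gains work. Theorem 3 shows that one additional state removes the need for global exponential stability and global Lipschitz continuity. Proposition 1 shows that some memory is necessary for this. The equilibria need not be unique.

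Our analysis uses time reparameterization, as do [5], [10]. The main new ingredient is a sharp estimate of the time during which $\|F\|$ lies in a given range. The additional state draws on high-gain adaptation [14], prescribed-time gains [15], [16], and the use of arc length in stability analysis [17]. Unlike prescribed-time designs, the resulting system is autonomous and has a continuous right-hand side. Unlike Newton-type fixed-time flows [18], it uses only values of $F$.

Section II fixes the setting, and Section III contains the main results. Section IV treats primal-dual dynamics, Section V works out two examples, and Section VI concludes.

## II. Problem formulation and background

Throughout, $F:\mathbb R^n\to\mathbb R^n$ is locally Lipschitz and not identically zero. Its set of equilibria $Z=F^{-1}(0)$ is nonempty but need not contain the origin. We write $d(x)=\operatorname{dist}(x,Z)$ and $a_+=\max\{a,0\}$, and $|E|$ is the Lebesgue measure of $E\subset\mathbb R$.

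Solutions of the unscaled system $\dot x=F(x)$ are denoted by $\xi(s)$. Along them we set

$$v(s)=\|F(\xi(s))\|,\qquad d(s)=d(\xi(s)).$$

On any interval, the change in $d(s)$ is at most the path length $\int v$.

### A. Global exponential stability

Let $\mathcal E(L,M,\rho)$ be the class of globally $L$-Lipschitz fields, in any dimension, whose solutions all satisfy

$$d(s)\le Me^{-\rho s}d(0),\qquad s\ge0. \tag{4}$$

Here $\rho>0$ and $M\ge1$. We abbreviate $\kappa=L/\rho$ and $h=\ln M$.

**Lemma 1.** *If $F\in\mathcal E(L,M,\rho)$, then solutions exist on all of $\mathbb R$, $\kappa\ge1$, and*

$$v(s)\le Ld(s),\qquad |v'|\le Lv\ \text{ a.e.},\qquad v(s')\ge e^{-L|s'-s|}v(s). \tag{5}$$

*Proof.* Global existence is standard. Comparing $F(x)$ with its value at a nearest equilibrium gives the first inequality. The second follows from $|v(s')-v(s)|\le L\|\xi(s')-\xi(s)\|$, and it implies the third. Finally, $d'\ge-v\ge-Ld$ almost everywhere, which is compatible with (4) only if $L\ge\rho$. ∎

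### B. Local exponential stability

**Assumption 1.** There are $r,\delta\in(0,\infty]$, $L\ge\rho>0$, and $M\ge1$ such that:

- (a) Solutions with $d(0)\le r$ exist for all $s\ge0$ and satisfy (4), and $\|F(x)\|\le Ld(x)$ whenever $d(x)\le Mr$.
- (b) Every solution enters $\{d\le r\}$, and $\|F(x)\|\ge\delta$ whenever $d(x)>r$.

Fields in $\mathcal E(L,M,\rho)$ satisfy this assumption with $r=\delta=\infty$. It also holds whenever there is a globally attractive, locally exponentially stable equilibrium and $\liminf_{\|x\|\to\infty}\|F(x)\|>0$.

### C. Fixed-time stability

We call a system *globally fixed-time stable* if

- (i) each equilibrium is Lyapunov stable;
- (ii) each solution reaches an equilibrium at a finite time $T$ and stays there, and the supremum $\overline T$ of these times over all initial conditions is finite.

For a unique equilibrium, this is the definition in [3], [6]. In general, it is the uniform version of finite-time semistability [19].

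## III. Main results

A *gain* is a continuous function $\varphi:(0,\infty)\to(0,\infty)$ such that $w\varphi(w)\to0$ as $w\to0$, and which is nonincreasing on $(0,w_0]$ and nondecreasing on $[w_0,\infty)$ for some $w_0>0$. The function (2) is an example. We first study

$$\dot x=\varphi(\|F(x)\|)\,F(x), \tag{6}$$

and express its settling time in terms of

$$\varphi_0=\varphi(w_0),\qquad \Phi=\int_0^\infty\frac{dw}{w\varphi(w)},\qquad \Gamma=\Big(\frac\kappa4+4\Big)\ln M+2\ln\kappa+4 .$$

We then study the following system on $\mathbb R^n\times[0,\infty)$, with $\eta>0$ and $\lambda\in(0,1)$:

$$\dot x=\eta(1+\theta)^2\frac{F(x)}{\|F(x)\|^{\lambda}},\qquad \dot\theta=\eta(1+\theta)^2\|F(x)\|^{1-\lambda}. \tag{7}$$

Since $\dot\theta=\|\dot x\|$, the state $\theta$ records the distance traveled. The right-hand sides of (6) and (7) are set to zero for $x\in Z$, which makes them continuous.

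Lemma 3, proved independently at the end of this section, shows that both systems are well posed and have Lyapunov stable equilibria. It also shows that their settling times from $x(0)=\xi(0)\notin Z$ are, respectively,

$$T=\int_0^\infty\frac{ds}{\varphi(v(s))}\qquad\text{and}\qquad T=\frac1\eta\int_0^\infty\frac{v(s)^\lambda\,ds}{(1+\vartheta(s))^2}, \tag{8}$$

where $\vartheta(s)=\theta(0)+\int_0^sv$.

The first integral is large when $v$ stays near $w_0$ for a long time. A trajectory far from $Z$ can slow down to this speed, but slowing down and speeding up both take time, and (4) limits the duration of the whole episode. The next lemma quantifies this tradeoff.

**Lemma 2.** *Let $F\in\mathcal E(L,M,\rho)$ and $0<a<b$. Every solution satisfies*

$$\big|\{s\ge0: a\le v(s)\le b\}\big|\le\frac{\ln(b/a)+\Gamma}{\rho}.$$

*Proof.* We may assume that $\xi$ is not constant. Set

$$q=\frac1{\kappa+1},\qquad\Delta=\frac{h+2/\kappa}{\rho},\qquad R=\frac{b\Delta}{q},\qquad E=\{s\ge0:v(s)\le b\}.$$

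The set $E$ is closed, and it contains all large $s$ by (4) and (5).

*Step 1: one slow episode.* Let $\tau\in E$ satisfy $d(\tau)>R$. By (4), $d(s)\to0$ as $s\to\infty$ and $d(s)\to\infty$ as $s\to-\infty$. Hence there are $\tau^-<\tau<\tau^+$, with $\tau^-$ possibly negative, such that

$$\int_{\tau^-}^{\tau}v=\int_\tau^{\tau^+}v=q\,d(\tau).$$

Applying (4) from time $\tau^-$ gives

$$(1-q)d(\tau)\le d(\tau^+)\le Me^{-\rho(\tau^+-\tau^-)}(1+q)d(\tau).$$

Since $(1+q)/(1-q)=1+2/\kappa$, we obtain $\tau^+-\tau^-\le\Delta$. Thus there are $u^-\in[\tau^-,\tau]$ and $u^+\in[\tau,\tau^+]$ with

$$v(u^\pm)\ge\frac{q\,d(\tau)}\Delta=be^{L\ell},\qquad\ell:=\frac1L\ln\frac{d(\tau)}R>0 .$$

By (5), the intervals $(u^\pm-\ell,u^\pm+\ell)$ do not meet $E$. Because $\tau\in E$, it follows that $\tau-\tau^-\ge\ell$ and $(u^+-\ell,u^+)\subset[\tau,\tau^+]$. Therefore

$$e_\tau:=|E\cap[\tau,\tau^+]|\le\Delta-2\ell .$$

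Let $\tau'=\min(E\cap[\tau^+,\infty))$. Then $|E\cap[\tau,\tau']|=e_\tau$. The interval $[\tau,\tau']$ contains $(u^+-\ell,u^++\ell)$, so $\tau'-\tau\ge e_\tau+2\ell$. Consequently,

$$\frac{|E\cap[\tau,\tau']|}{\tau'-\tau}\le\frac{e_\tau}{e_\tau+2\ell}\le1-\frac{2\ell}\Delta. \tag{9}$$

*Step 2: summing the episodes.* Let $S$ be the first time $s\ge0$ with $d(s)\le R$. We claim that

$$\rho\,|E\cap[0,S]|\le h+L\Delta/4+\rho\Delta. \tag{10}$$

This is trivial if $E\cap[0,S)$ is empty. Otherwise $d(S)=R$, and (4) gives $\ln(d(\tau)/R)\ge(\rho(S-\tau)-h)_+$ for $0\le\tau<S$. The ratio in (9) is thus at most

$$p(\tau):=\Big(1-\frac{2(\rho(S-\tau)-h)_+}{L\Delta}\Big)_+ .$$

The function $p$ is nondecreasing, and $\rho\int_{-\infty}^Sp=h+L\Delta/4$.

Put $\tau_1=\min E$, and define $\tau_{j+1}=\tau_j'$ as long as $\tau_j<S$. Each step uses path length at least $qR$, and the forward orbit has finite length, so the process stops. The intervals $[\tau_j,\tau_{j+1}]$ cover $E\cap[0,S]$. Each one except the last lies in $[0,S]$ and contributes at most $\int_{\tau_j}^{\tau_{j+1}}p$. The last contributes at most $\Delta$. This proves (10).

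*Step 3: the final approach.* For $s\ge S$ we have $v(s)\le LMRe^{-\rho(s-S)}$. Hence $v(s)\ge a$ implies

$$\rho(s-S)\le\ln(b/a)+h+\ln(L\Delta/q).$$

Now $L\Delta=\kappa h+2$, and

$$\ln(L\Delta/q)\le\ln\big(4\kappa^2(1+h/2)\big)\le2\ln\kappa+\ln4+h/2 .$$

Adding (10), we find that $\rho$ times the measure in question is at most

$$\ln\frac ba+\Big(\frac\kappa4+\frac72\Big)h+2\ln\kappa+\frac12+\frac2\kappa+\ln4\le\ln\frac ba+\Gamma.\qquad∎$$

**Theorem 1.** *Let $F\in\mathcal E(L,M,\rho)$ and let $\varphi$ be a gain. If $\Phi<\infty$, then (6) is globally fixed-time stable and*

$$\overline T\le B:=\frac1\rho\Big(\Phi+\frac\Gamma{\varphi_0}\Big). \tag{11}$$

*If $Z$ is bounded, then $\overline T\ge\Phi/L$ for every gain. In this case, (6) is globally fixed-time stable if and only if $\Phi<\infty$.*

*Proof.* Suppose that $\Phi<\infty$. For $0<u<1/\varphi_0$, the set $\{w:1/\varphi(w)>u\}$ is an interval $(a_u,b_u)$. It satisfies $u\ln(b_u/a_u)\le\Phi$, so $0<a_u<b_u<\infty$. Tonelli's theorem gives $\int_0^{1/\varphi_0}\ln(b_u/a_u)\,du=\Phi$. By (8) and Lemma 2,

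$$T=\int_0^{1/\varphi_0}\big|\{s\ge0:a_u<v(s)<b_u\}\big|\,du\le B .$$

For the lower bound, use $|v'|\le Lv$ and $v(s)\to0$ to get

$$T\ge\frac1L\int_0^\infty\frac{|v'|}{v\,\varphi(v)}\,ds\ge\frac1L\int_0^{v(0)}\frac{dw}{w\varphi(w)} .$$

It remains to show that $F$ is unbounded when $Z$ is bounded. A solution covers a distance of at least $d(0)/2$ in time $\ln(2M)/\rho$, and $d(0)$ can be arbitrarily large. This proves the claim. ∎

The next theorem shows that (11) is the true worst case, up to an absolute factor and with the correct leading constant.

**Theorem 2.** *Let $\kappa\ge8$, $M\ge1$, and let $\varphi$ be a gain with $\Phi<\infty$. Let $W$ be the supremum of $\overline T$ for (6) over $F\in\mathcal E(L,M,\rho)$. Then*

$$\rho W\ge\max\Big\{\Phi,\ \frac{\ln\kappa}{2\varphi_0},\ \frac{(\kappa/4-1)\ln M-\ln\kappa}{\varphi_0}\Big\}, \tag{12}$$

*and these lower bounds come from fields with $n\le2$ and $Z=\{0\}$. Consequently, $B/27\le W\le B$. For fixed $\varphi$ and $M>1$,*

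$$W=(1+o(1))\,\frac{L\ln M}{4\rho^2\varphi_0}\qquad\text{as }\kappa\to\infty. \tag{13}$$

*Proof.* For $F(x)=-\rho x$, formula (8) gives $\overline T=\Phi/\rho$.

For the other two bounds, we construct $G\in\mathcal E(\kappa,M,1)$ and set $F(x)=w_0G(\rho x/w_0)$, which belongs to $\mathcal E(L,M,\rho)$. If a solution of $\dot x=G(x)$ moves at unit speed for a total time $S$, then (8) gives $\rho W\ge S/\varphi_0$.

*The logarithmic term.* If $\psi\ge0$ is $c$-Lipschitz and $\psi(0)=0$, then $x\mapsto\psi(\|x\|)x/\|x\|$ is $c$-Lipschitz. Indeed, for unit vectors $e,e'$ and $y,y'\ge0$,

$$\|\psi(y)e-\psi(y')e'\|^2=(\psi(y)-\psi(y'))^2+\psi(y)\psi(y')\|e-e'\|^2\le c^2\|ye-y'e'\|^2. \tag{14}$$

Let $J$ be the rotation of the plane by $\pi/2$, and take

$$G(x)=-x+\psi(\|x\|)\frac{Jx}{\|x\|},\qquad\psi(y)=\min\Big\{(\kappa-1)y,\ \sqrt{1-\min\{y,1/2\}^2}\Big\}.$$

This field is $\kappa$-Lipschitz, and the norm of each solution decays exactly as $e^{-s}$. The speed equals one for $1/(\kappa-1)\le\|x\|\le1/2$. Crossing this annulus takes time $\ln((\kappa-1)/2)\ge\frac12\ln\kappa$.

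*The linear term.* We may assume $\kappa h\ge4$, since otherwise the last entry of (12) is negative. For $j\ge0$, define

$$x_j=M^j,\qquad a_j=x_j+\frac{x_j-1}\kappa,\qquad p_j=h-\frac2\kappa\ln(\kappa x_{j+1}).$$

Let $N$ be the first index with $p_N\le0$. For $j<N$, put $P_j=[a_j,a_j+p_j]$ and define, on the cell $[x_j,x_{j+1}]$,

$$\omega(x)=\min\{1+\kappa\operatorname{dist}(x,P_j),\ x_{j+1}+\kappa(x_{j+1}-x)\}.$$

Set $\omega(x)=x$ on $[0,1]\cup[x_N,\infty)$, extend $\omega$ as an odd function, and take $G=-\omega$.

We first check that the pieces fit. From $M-1\ge h\ge4/\kappa$ and $\kappa\ge8$ we get $M-1\ge(M+1)/\kappa$. Hence

$$x_{j+1}-a_j-\frac{x_{j+1}-1}\kappa=x_j\Big(M-1-\frac{M+1}\kappa\Big)+\frac2\kappa\ge(M-1)\Big(1-\frac1\kappa\Big)\ge p_j .$$

Thus $P_j$ lies in its cell and $1+\kappa\operatorname{dist}(x_{j+1},P_j)\ge x_{j+1}$. On the cell, $\omega$ falls from $x_j$ to $1$, equals $1$ on $P_j$, rises to a value $V_j\le\kappa x_{j+1}$, and falls to $x_{j+1}$. All nonzero slopes there are $\pm\kappa$. So $\omega$ is $\kappa$-Lipschitz and positive on $(0,\infty)$. The time needed to cross the cell is

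$$\int_{x_j}^{x_{j+1}}\frac{dx}{\omega(x)}=p_j+\frac1\kappa\Big(\ln x_j+\ln V_j+\ln\frac{V_j}{x_{j+1}}\Big)\le p_j+\frac2\kappa\ln(\kappa x_{j+1})=h. \tag{15}$$

To verify (4), let $Q(x)=\int_1^x(1/\omega(y)-1/y)\,dy$. This function is constant on $(0,1]$ and on $[x_N,\infty)$. By (15), $Q(x_{j+1})\le Q(x_j)$, and $Q$ increases by at most $h$ between any two points of one cell. On each cell, $\omega(x)-x$ is first nonpositive and then nonnegative, so $Q$ first rises and then falls. Therefore

$$Q(x_{j+1})\le Q(x)\le Q(x_j)+h\qquad\text{on }[x_j,x_{j+1}].$$

Together these facts give $Q(y)-Q(x)\le h$ for all $0<x<y$. The travel time from $y$ to $x$ is $s=\ln(y/x)+Q(y)-Q(x)$, and hence $x\le Me^{-s}y$. Thus $G\in\mathcal E(\kappa,M,1)$.

The solution starting at $x_N$ has unit speed on every $P_j$. Since $p_j=p_0-2hj/\kappa$, the total time spent there is

$$\sum_{j<N}p_j\ge\int_0^\infty\Big(p_0-\frac{2hu}\kappa\Big)_+du=\frac{\kappa h}4\Big(1-\frac{2(h+\ln\kappa)}{\kappa h}\Big)_+^2\ge\frac{\kappa h}4-h-\ln\kappa .$$

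This proves (12).

*Comparison with $B$.* Put $X=\rho\varphi_0W$. By (12), $\varphi_0\Phi\le X$, $\ln\kappa\le2X$, and $X\ge1$. Also, $\kappa h/8\le(\kappa/4-1)h\le3X$. Hence $\Gamma\le\frac34\kappa h+2\ln\kappa+4\le26X$, which gives $B\le27W$. Finally, (13) follows from (11) and the last entry of (12). ∎

*Remark 1.* For globally Lipschitz $F$, condition (3) forces $\beta=1$. For continuously differentiable $F$, the existence of some $m>0$ also follows by combining the argument of [6, Remark 2] with the converse Lyapunov theorem [20, Thm. 4.14]. However, $m$ can be exponentially small. In the last construction with $N\ge1$, we have $\omega(a_{N-1})=1$ and $a_{N-1}\ge M^{N-1}\ge M^{\kappa/2-2}/\kappa$. Every valid constant in (3) therefore satisfies $m\le LM^{2-\kappa/2}$. For fixed $M>1$ and $\rho$, the factor $m^{-\lambda_2}$ in [6] is then exponential in $\kappa$, while (11) is linear.

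*Remark 2.* If a bound $\|F\|\ge md$ is known, then $\Gamma$ in (11) may be replaced by $\ln(ML/m)$. Indeed, $a\le v\le b$ implies $a/L\le d\le b/m$. By (4), any two such times differ by at most $\rho^{-1}\ln(MLb/(ma))$, and this estimate can replace Lemma 2.

We now turn to system (7), which avoids the linear dependence on $\kappa$ and needs only Assumption 1.

**Theorem 3.** *Under Assumption 1, system (7) is globally fixed-time stable for all $\eta>0$ and $\lambda\in(0,1)$. Uniformly in $x(0)$ and $\theta(0)\ge0$,*

$$\overline T\le\frac1\eta\left[\frac1{\delta^{1-\lambda}}+\Big(\frac{\ln(2\kappa M)}\rho\Big)^{1-\lambda}+\frac1{\lambda\rho^{1-\lambda}}\right]. \tag{16}$$

*The first term is absent for $F\in\mathcal E(L,M,\rho)$.*

*Proof.* Since $\vartheta'=v$ and $\vartheta\ge0$,

$$\int_0^\infty\frac{v}{(1+\vartheta)^2}\,ds\le1. \tag{17}$$

Let $s_0$ be the first time with $d(s_0)\le r$. Put $d_0=d(s_0)$ and $S=\ln(2\kappa M)/\rho$. We split the integral for $\eta T$ in (8) into three parts.

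On $[0,s_0)$ we have $v\ge\delta$, so $v^\lambda\le\delta^{\lambda-1}v$. By (17), this part is at most $\delta^{\lambda-1}$.

On $[s_0,s_0+S]$, the integrand is at most $(v/(1+\vartheta)^2)^\lambda$. Hölder's inequality and (17) bound this part by $S^{1-\lambda}$.

By (4), $d(s_0+S)\le d_0/(2\kappa)\le d_0/2$. Hence, for $s\ge s_0+S$,

$$\vartheta(s)\ge\frac{d_0}2,\qquad v(s)\le LMe^{-\rho(s-s_0)}d_0=\frac{\rho d_0}2e^{-\rho(s-s_0-S)} .$$

The last part is therefore at most

$$\frac{(d_0/2)^\lambda}{(1+d_0/2)^2}\cdot\frac1{\lambda\rho^{1-\lambda}}\le\frac1{\lambda\rho^{1-\lambda}}.\qquad∎$$

*Remark 3.* System (7) uses none of the constants in Assumption 1. The bound (16) does not depend on how long the unscaled system takes to reach $\{d\le r\}$.

The additional state cannot be dispensed with, even if the scaling factor may depend on both $x$ and $F(x)$.

**Proposition 1.** *Let $\Sigma:\mathbb R^2\times(\mathbb R^2\setminus\{0\})\to(0,\infty)$ be continuous. There is a $2$-Lipschitz field $F$ with $Z=\{0\}$ that satisfies Assumption 1 and $\|F(x)\|\ge\|x\|$, for which $\dot x=\Sigma(x,F(x))F(x)$ is not globally fixed-time stable.*

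*Proof.* For integers $k\ge2$, let $C_k$ be the maximum of $\Sigma(x,u)$ over $k\le\|x\|\le k+1$ and $1\le\|u\|\le k+2$. Define $\psi(y)=y$ on $[0,1]$, set $\psi(k)=\min\{\psi(k-1),1/C_k\}$ for $k\ge2$, and interpolate linearly. Then $\psi$ is $1$-Lipschitz, positive on $(0,\infty)$, and nonincreasing on $[1,\infty)$. Take

$$F(x)=Jx-\psi(\|x\|)\,x/\|x\| .$$

By (14), $F$ is $2$-Lipschitz, and $\|x\|\le\|F(x)\|\le\|x\|+1$. Since $\|\xi\|'=-\psi(\|\xi\|)$, Assumption 1 holds with $r=\delta=M=\rho=1$ and $L=2$. Along the scaled system, $\frac d{dt}\|x\|=-\Sigma\,\psi(\|x\|)\ge-1$ whenever $\|x\|\ge2$. Reaching the origin thus takes time at least $\|x(0)\|-2$. ∎

It remains to justify (8). The argument is the usual change of time; compare [5, Prop. 1] and [6, Lemma 4].

**Lemma 3.** *Under Assumption 1, systems (6) and (7) have a unique solution on $[0,\infty)$ for every initial condition. These solutions are bounded, every equilibrium is Lyapunov stable, and the settling times are given by (8), with the value $\infty$ allowed.*

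*Proof.* Let $\xi(0)=x(0)\notin Z$. By uniqueness for locally Lipschitz fields, $\xi$ never meets $Z$. By Assumption 1, it has finite length and converges to a point of $Z$. In particular, $\vartheta$ has a finite limit.

Let $\gamma=\varphi(v)$ for (6), and $\gamma=\eta(1+\vartheta)^2v^{-\lambda}$ for (7). The function $t(s)=\int_0^s1/\gamma$ is a $C^1$ diffeomorphism from $[0,\infty)$ onto $[0,T)$, with $T$ as in (8). Set $x(t(s))=\xi(s)$ and, for (7), $\theta(t(s))=\vartheta(s)$. If $T<\infty$, continue these functions by their limits. Because the right-hand sides are continuous, this defines a bounded solution.

Conversely, on an interval where a solution avoids $Z$, take the integral of the scaling factor as the new time $s$. This gives $\xi'=F(\xi)$, $\vartheta'=v$, and $dt/ds=1/\gamma$, so the solution is the one just constructed.

No solution leaves $Z$. Otherwise, there would be $t_0<t_1$ with $x(t_0)\in Z$ and $x(t)\notin Z$ on $(t_0,t_1]$. Then (4) would give $d(x(t_1))\le Md(x(t))\to0$ as $t\downarrow t_0$, a contradiction. Since the right-hand sides vanish for $x\in Z$, uniqueness follows.

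Finally, if $d(x(0))\le r$, each of $x$ and $\theta$ moves by at most $\int_0^\infty v\le\kappa Md(x(0))$. This gives Lyapunov stability. ∎

## IV. Application to optimization

The primal-dual field of a differentiable convex-concave function satisfies

$$\langle F(z)-F(z'),z-z'\rangle\le0\quad\text{for all }z,z'. \tag{18}$$

For such fields, part (b) of Assumption 1 is automatic, so (16) depends only on the behavior near the solutions. The passage from local to global convergence is familiar for weakly contracting systems [21]. We need the following quantitative form.

**Lemma 4.** *If (18) and Assumption 1(a) hold with $r<\infty$, then Assumption 1(b) holds with $\delta=\rho r/(2\ln(2M))$.*

*Proof.* By (18), the distance between two solutions is nonincreasing. Comparison with an equilibrium shows that solutions exist for all $s\ge0$. Comparison of $\xi$ with its time shifts shows that $v$ is nonincreasing.

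Let $S=\ln(2M)/\rho$ and $d(0)>r$. On the segment from $\xi(0)$ to a nearest equilibrium, choose the point at distance $d(0)-r$ from $\xi(0)$. The solution from this point is within $r/2$ of $Z$ at time $S$. Hence $d(S)\le d(0)-r/2$. Repeating the argument shows that $\xi$ enters $\{d\le r\}$. Moreover, $r/2\le\int_0^Sv\le Sv(0)$. ∎

Both applications below have a Jacobian of the same form.

**Lemma 5.** *Let $F$ be the locally Lipschitz primal-dual field of a convex-concave function. Suppose that $F$ is differentiable at a saddle point $z^\star$, with Jacobian*

$$K=\begin{bmatrix}-H-\nu A^TDA&-A^TD\\ DA&-(I-D)/\nu\end{bmatrix},$$

*where $\nu>0$ and $H,D$ are symmetric with $H\succeq0$ and $0\preceq D\preceq I$. If*

$$\ker H\cap\ker(DA)=\{0\},\qquad\ker A^T\cap\ker(I-D)=\{0\}, \tag{19}$$

*then $Z=\{z^\star\}$ and Assumption 1 holds.*

*Proof.* Let $(u,w)$ be a complex unit eigenvector of $K$ with eigenvalue $\zeta$. Then

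$$\operatorname{Re}\zeta=-u^*Hu-\nu(Au)^*D(Au)-w^*(I-D)w/\nu\le0 .$$

If equality holds, then $Hu=0$, $DAu=0$, and $Dw=w$. The first condition in (19) gives $u=0$. The first block row then gives $A^Tw=0$, so $w=0$ by the second condition. This contradiction shows that $K$ is Hurwitz.

Lyapunov's indirect method now shows that $z^\star$ is locally exponentially stable, and hence isolated. The set of saddle points is convex, so $Z=\{z^\star\}$. Local Lipschitz continuity completes Assumption 1(a), and Lemma 4 gives (b). ∎

### A. Composite problems and related flows

Consider minimizing $f(x)+g(Ax)$, where $f$ is convex and $C^2$, and $g$ is proper, convex, and lower semicontinuous. For $\mu>0$, the proximal augmented Lagrangian [22] is the convex-concave function

$$\mathcal L_\mu(x;y)=f(x)+\mathcal M_{\mu g}(Ax+\mu y)-\tfrac\mu2\|y\|^2 .$$

Here $\mathcal M_{\mu g}$ is the Moreau envelope, whose gradient is $(I-\operatorname{prox}_{\mu g})/\mu$. Let $F=(-\nabla_x\mathcal L_\mu,\nabla_y\mathcal L_\mu)$.

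**Corollary 1.** *Let $(x^\star,y^\star)$ be a saddle point, and suppose that $\operatorname{prox}_{\mu g}$ is differentiable at $Ax^\star+\mu y^\star$ with Jacobian $P$. If (19) holds for $H=\nabla^2f(x^\star)$ and $D=I-P$, then (7) is globally fixed-time stable, and the primal-dual state settles at $(x^\star,y^\star)$.*

*Proof.* The proximal operator is the nonexpansive gradient of a convex function. Hence $F$ is locally Lipschitz, and $P$ is symmetric with $0\preceq P\preceq I$. Differentiating $F$ gives $K$ with $\nu=1/\mu$. Apply Lemma 5 and Theorem 3. ∎

In contrast to [6, Cor. 1], $f$ need not be strongly convex and $A$ need not have full row rank. For the lasso, $A=I$ and $g=\|\cdot\|_1$. The hypotheses then say that $|y_i^\star|<1$ off the support of $x^\star$ and that the design columns on the support are independent. This allows more unknowns than measurements.

### B. Constrained problems and related flows

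Consider minimizing $f(x)$ subject to $c_i(x)\le0$, $i=1,\dots,k$, where all functions are convex and $C^2$. The generalized Lagrangian used in [12], [13] is

$$f(x)+\frac1{2\mu}\sum_i\big((\mu c_i(x)+y_i)_+^2-y_i^2\big).$$

It is convex-concave, and its primal-dual field has the components

$$F_x=-\nabla f(x)-\sum_i(\mu c_i(x)+y_i)_+\nabla c_i(x),\qquad F_{y_i}=\max\{c_i(x),-y_i/\mu\}. \tag{20}$$

**Corollary 2.** *Let $(x^\star,y^\star)$ be a KKT point at which the active constraints have linearly independent gradients and positive multipliers. Suppose that $H=\nabla^2f(x^\star)+\sum_iy_i^\star\nabla^2c_i(x^\star)$ is positive definite on the subspace orthogonal to these gradients. Then, for every $\mu>0$, system (7) with the field (20) is globally fixed-time stable, and the primal-dual state settles at $(x^\star,y^\star)$.*

*Proof.* The field is locally Lipschitz. Near the KKT point, $\mu c_i(x)+y_i$ is positive for active constraints and negative for inactive ones. The Jacobian is therefore $K$, where $\nu=\mu$, $A$ is the Jacobian of $c$ at $x^\star$, and $D$ is the diagonal indicator of the active set. The hypotheses give (19). Apply Lemma 5 and Theorem 3. ∎

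This covers nonlinear constraints, for which (20) is generally not globally Lipschitz. It also covers linear programs with a primal and dual nondegenerate optimal vertex.

## V. Examples

*1) The two-power gain.* For (2), put $\alpha=\lambda_1/(\lambda_1+\lambda_2)$. The beta integral and the weighted arithmetic-geometric mean inequality give

$$\Phi=\frac{\pi}{(\lambda_1+\lambda_2)\sin(\pi\alpha)\,\eta_1^{1-\alpha}\eta_2^{\alpha}},\qquad\varphi_0=\Big(\frac{\eta_1}{1-\alpha}\Big)^{1-\alpha}\Big(\frac{\eta_2}{\alpha}\Big)^{\alpha}.$$

Thus (11) and (13) are explicit for the algorithm of [6]. The term $\Phi/\rho$ is the scalar settling time known from [9]. Theorem 2 shows that for $M>1$ and large $\kappa$, it is not the dominant term in the worst case.

*2) A quadratic program with box constraints.* Minimize $x^2/2$ subject to $x-1\le0$ and $-x-1\le0$, and take $\mu=1$. At every point $(0,y,y)$ with $y\ge1$, the field (20) equals $(0,-1,-1)$. From $(0,Y,Y)$, system (6) therefore needs time at least $(Y-1)/\varphi(\sqrt2)$. So no gain makes (6) fixed-time stable, and the rank assumption in [6, Cor. 2] cannot simply be dropped.

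On the other hand, $F(z)=-z$ for $\|z\|\le1/\sqrt2$. Lemma 4 applies with $r=1/\sqrt2$ and $L=M=\rho=1$. For $\lambda=1/2$, Theorem 3 shows that (7) settles from every initial condition within time

$$\frac1\eta\Big(\sqrt{2\sqrt2\ln2}+\sqrt{\ln2}+2\Big)<\frac{4.3}\eta .$$

## VI. Conclusion

For a globally Lipschitz system with a globally exponentially stable equilibrium, a unimodal gain yields fixed-time stability exactly when $\Phi$ is finite. For $M>1$, the worst-case settling time is asymptotic to $L\ln M/(4\rho^2\varphi_0)$. Feeding back the distance traveled replaces this linear dependence on $\kappa$ by a sublogarithmic one. It also extends the guarantee to locally exponentially stable systems, including nondegenerate primal-dual flows, where no single memoryless rule covers the whole class. Our results concern exact continuous-time dynamics. We have not addressed discretization or persistent disturbances, under which $\theta$ would continue to grow.
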